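# When does Des-q learn? Sharp thresholds in dimension, precision and tree size

Claude

*Autonomous unpublished manuscript*

## Abstract

Des-q is a quantum algorithm that grows a decision tree by recursive $k$-means clustering, in a metric that weights each feature by its estimated Pearson correlation with the label. It is designed for a training set that keeps growing. We determine when its error approaches the optimum as this happens. With exact weights, the tree can be made universally consistent if and only if there are at most four features in binary classification, and at most two in regression. With weights estimated from $M$ Hadamard tests, a universally consistent classification tree on $N$ examples with $d$ features needs on the order of $\min(M,N)^{(d-1)/4}$ leaves. Up to logarithmic factors this many suffice while the number stays below $N$. Once it reaches $N$, no stopping rule or pruning helps. In particular, logarithmically many measurements give consistency in every dimension, with a tree of poly-logarithmic size. With standard amplitude estimation and $o(\sqrt N)$ iterations, consistency fails already for two features.

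## 1 Introduction

Models are retrained on accumulated data in the expectation that more data gives better predictions. The weakest formal version of this expectation is *universal consistency*: for every data distribution, the prediction error converges to the best possible error [1].

Kumar *et al.* [2] introduced Des-q to make the retraining of decision trees fast. Labels influence the shape of their tree only through one weight per feature, the absolute value of its Pearson correlation with the label. These weights can be obtained in three ways. Method 1 of [2] repeats a Hadamard test. Method 2 uses amplitude estimation, and enters the final running time. The simulations in [2] and the successor algorithm QC-Forest [3] compute the weights exactly. The three have so far been compared by cost and precision, which leaves a basic question open: *as data accumulates, does the retrained tree converge to the best predictor, and how large must it be to do so?*

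In this work we show that the three methods give three different answers. A feature can be relevant and still have zero correlation with the label. Its weight is then pure noise, and the tree can use the feature only if there is enough noise. Sampling noise suffices up to four features in classification and two in regression. The shot noise of Method 1 suffices in every dimension. Amplitude estimation removes the noise altogether.

Sec 2 discusses earlier work, Sec 3 explains where the thresholds come from, and Sec 4 states the results. Sec 5 proves the upper bound and Sec 6 the lower bounds. Sec 7 draws the consequences for retraining, and Sec 8 concludes. Standard tools are collected in Appendix A.

### 1.1 Terminology used in the paper

1. The examples $(x_i,y_i)$, $i\le N$, are independent copies of $(X,Y)$, with $X\in\mathbb R^d$ bounded. We have $Y\in\{0,1\}$ for classification and $Y\in[-1,1]$ for regression. Neither the label nor any feature is almost surely constant. We write $m(x)=\mathbb E[Y\mid X=x]$.
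2. The *excess risk* is the misclassification probability, or the mean squared error, minus its smallest possible value. A rule is *universally consistent* if its expected excess risk tends to zero for every distribution as above.
3. The dimension $d$, the number of clusters $k\ge2$ and the number of clustering iterations $K\ge1$ are fixed. Positive constants $c,C$ may depend on the fixed parameters and, where one is given, on the distribution.
4. $O_P$ and $o_P$ denote orders in probability, and $\tilde O_P$ also hides a power of $\log N$. For functions, $\|\cdot\|$ and $\|\cdot\|_N$ are the $L^2$ norms under the law of $X$ and under the sample. $B(a,r)$ is a Euclidean ball.

## 2 Related work

Des-q combines the feature-weighted clustering trees of Liu *et al.* [4] with $q$-means [5], which was improved and dequantized by Cornelissen *et al.* [6]. The theorems of [2, 3] concern running time and estimation error, while prediction quality is assessed by experiment. Our results do not contradict those theorems.

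On the statistical side, Lugosi and Nobel [7] give general conditions for the consistency of data-dependent partitions, and our risk bound follows their approach. Biau *et al.* [8] show that some popular tree ensembles are not universally consistent. Nobel [9] proves that greedily grown tree quantizers have vanishing distortion. Verma *et al.* [10] bound the diameter decrease of 2-means trees, assuming an exact solver and additional splits that remove outliers. These last two works use a fixed metric. Here the metric degenerates as $N$ grows, and the question is how quickly it may do so.

It is well known that marginal correlations can miss relevant features [11]. This alone does not decide consistency, since Des-q rescales such features rather than discarding them.

We borrow two ideas. The volume of an inflated convex set is the Steiner potential that Liu, Paes Leme and Schneider [12] use for contextual search, and we use it to count leaves. Bounding, scale by scale, the probability that a ball is cut is familiar from random metric decompositions [13]. In our case the cuts are produced by Lloyd's iteration on the data.

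## 3 Motivation of our analysis

The following heuristic predicts the thresholds. Suppose that $d-1$ features have weights of order one, and that a further relevant feature has weight $\omega\ll1$. In the weighted metric the data fills a plate of thickness $\sqrt\omega$. Clustering should divide the plate into columns, and should begin to cut through its thickness only when the columns have width about $\sqrt\omega$. By then there are
$$S=\omega^{-(d-1)/2}$$
columns. The last feature can be learned only if they still contain many examples, that is, if $S\ll N$.

An uncorrelated feature typically has sample correlation of order $N^{-1/2}$. This gives $S=N^{(d-1)/4}$ and the condition $d\le4$. In regression the sample correlation can be of order $1/N$, which gives $d\le2$.

Two things must be proved. The upper bound requires that recursive clustering lose no polynomial factor in the number of cells, whatever the distribution. The lower bound must cover $d=5$, where $S=N$. There no logarithmic factor can be lost, and the tree must be followed down to nodes with a bounded number of examples.

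## 4 Summary of results

Features are standardized, as in the experiments of [2]. Let $|x^{(j)}\rangle$ and $|Y\rangle$ be the amplitude encodings of feature $j$ and of the labels, and let $|u\rangle$ be the uniform superposition. With $I_1=\langle x^{(j)}|Y\rangle$, $I_2=\langle x^{(j)}|u\rangle=0$ and $I_3=\langle Y|u\rangle$, the sample correlation is
$$\rho_j=\frac{I_1-I_2I_3}{\sqrt{(1-I_2^2)(1-I_3^2)}}.\tag{1}$$
An estimate $\bar\rho_j$ is obtained by substituting an estimate $\bar I$ for each overlap $I$.

- **Method 1** takes $\bar I$ to be the mean of $M$ independent Hadamard tests, which are $\pm1$ variables with expectation $I$. We regard **exact weights** as the case $M=\infty$.
- **Method 2** applies amplitude estimation [14], with an $M$-point Fourier transform, to the probability $(1-I)/2$. It may take the median of several runs. Here $M$ is a multiple of four, for example a power of two.

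Throughout, $M=M_N\to\infty$. The weights are $w_j=|\bar\rho_j|/(\sum_l\bar\rho_l^2)^{1/2}$, with equal weights used if this is undefined.

> **Algorithm 1: The Des-q tree**
>
> **Step 1** [*Rescaling*]. Multiply standardized feature $j$ by $\sqrt{w_j}$. All distances below are Euclidean in these coordinates.
>
> **Step 2** [*Clustering*]. At a node with at least two distinct points, draw $k$ seeds by $k$-means++ [15]. The first is a uniform point of the node. Each later one is drawn with probability proportional to its squared distance from the earlier seeds. Stop early if every point is a seed. Run $K$ Lloyd iterations, breaking ties by index and dropping empty clusters.
>
> **Step 3** [*Children*]. Let $\Delta$ be the largest distance between two centroids. Keep a maximal set of centroids at pairwise distances at least $\theta\Delta$. Their Voronoi cells, intersected with the cell of the node, are its children.
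>
> **Step 4** [*Growth and labels*]. Repeat at the children until a stopping rule applies. A leaf predicts the mean of its labels (zero if it is empty), rounded at $1/2$ for classification.

The constant $\theta\in[0,1/2]$ identifies nearly coincident centroids. It has no effect for $k=2$. For $k\ge3$ our upper bounds need $\theta>0$, arbitrarily small, which is an addition to [2]. Our lower bounds hold for every $\theta$, including zero.

We assign points by weighted distance, as in Eq. (1) and the simulations of [2]. The circuits there compare inner products, which gives the same assignment when the centroids have equal weighted norms. We treat Steps 2–4 as error-free.

Step 3 always keeps at least two distinct centroids in the convex hull of the node's points, so at least two children hold data. Splitting for as long as possible therefore gives a finite *full tree*.

A *pruned tree* is obtained from the full tree by turning any nodes into leaves and labelling the leaves in any way. These choices may depend on all the training data, so every stopping rule is covered. The *threshold rule* with parameter $h$ stops at depth $D=\lceil\log^{d+3}N\rceil$, or when the variance of a node's points is at most $h^2\min_jw_j$.

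Put $\omega_0=N^{-1/2}$ for classification and $\omega_0=N^{-1}$ for regression, and define
$$\omega=\omega_0+M^{-1/2},\qquad S=\omega^{-(d-1)/2}.$$

**Theorem 4.1.** *Let the weights be exact or computed by Method 1.*

*(i) There is $C=C(d)$ such that, if $S\le N/\log^CN$, the threshold rule with $h=1/\log N$ is universally consistent and has $\tilde O_P(S)$ leaves.*

*For each $d\ge2$ and each of the two tasks there is a distribution, with $Y$ a function of $X$, on which the following hold.*

*(ii) For every pruned tree with $o_P(S)$ leaves, the expected excess risk has limit inferior at least $2/9$.*

*(iii) If $S\ge cN$ for some $c>0$, then for every pruned tree the expected excess risk has positive limit inferior.*

**Theorem 4.2.** *Let $d\ge2$ and let the weights be computed by Method 2 with $M=o(\sqrt N)$. On the same distributions, the expected excess risk of every pruned tree has limit inferior at least $2/9$.*

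For $d=1$ the only weight is $1$ under every method. We obtain the following classification.

| Weights | Universal consistency is attainable exactly for | Leaves, up to logarithms |
|---|---|---|
| Exact, classification | $d\le4$ | $N^{(d-1)/4}$ |
| Exact, regression | $d\le2$ | $N^{(d-1)/2}$ |
| Method 1, $M=\lceil N^a\rceil$, $0<a\le1$ | $d<1+4/a$ | $N^{a(d-1)/4}$ |
| Method 1, $M=\lceil\log N\rceil$ | every $d$ | $1$ |
| Method 2, $M=o(\sqrt N)$ | $d=1$ | $1$ |

## 5 Consistent tree construction

We treat the components of Algorithm 1 in turn. In this section $\theta>0$, which is no restriction for $k=2$.

### 5.1 Feature weight estimation

No weight falls much below the noise level $\omega$.

**Theorem 5.1.** *For exact weights or Method 1, and for every distribution, $\max_jw_j/\min_jw_j=O_P(1/\omega)$.*

*Proof.* See Appendix B. ∎

### 5.2 Clustering

Lloyd's iteration need not find a good clustering. We only need its centroids to be spread out.

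**Theorem 5.2.** *Let the points of a node have variance $\sigma^2>0$ and diameter at most $2^\Lambda\sigma$, where $\Lambda\ge1$. For $0<t\le1/4$, with probability at least $1-4t$,*
$$\Delta\ge c\,t^{d+3}\sigma/\Lambda .$$

*Proof.* See Appendix C. ∎

### 5.3 Tree growth

Let $L$ be the number of leaves. Let $V$ be the mean squared distance from a training point to the mean of its leaf. The next bound compares $L$ with the covering number of a box whose sides may be very unequal.

**Theorem 5.3.** *Let arbitrary points lie in a box with sides $b_1,\dots,b_d$ and diameter $R$. Let $\tau>0$, $\Lambda\ge\max\{1,\log_2(R/\tau)\}$ and $D\ge C\Lambda^{d+2}$. Stop at depth $D$ or at variance at most $\tau^2$. Then, in expectation over the seeds,*
$$\mathbb EV\le2\tau^2,\qquad \mathbb EL\le CD^{d(d+5)}\prod_{j=1}^d\Big(1+\frac{b_j}{\tau}\Big).$$

*Proof.* See Appendix D. ∎

### 5.4 Leaf label assignment

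Let $f(x)$ be the mean label of the leaf containing $x$, before any rounding.

**Theorem 5.4.** *Let the weights be arbitrary random variables, independent of the randomness used for seeding, with $(\max_jw_j/\min_jw_j)^{(d-1)/2}=O_P(S')$ and $1\le S'\le N$. Use the threshold rule with $1/N\le h\le1$. Then $L=\tilde O_P(S'h^{-d})$, and for every fixed Lipschitz function $g$,*
$$\|f-m\|^2\le4\|g-m\|_N^2+O_P(h^2)+\tilde O_P\big(S'h^{-d}/N\big).$$
*The hidden powers of $\log N$ depend only on $d$.*

*Proof.* See Appendix E. ∎

*Proof of Theorem 4.1(i).* By Theorem 5.1 we may take $S'=S$. For $h=1/\log N$ and large enough $C$, the last two terms tend to zero in probability. The first tends to $4\|g-m\|^2$, which is arbitrarily small because Lipschitz functions are dense in $L^2$. Since $f$ and $m$ are bounded, $\mathbb E\|f-m\|^2\to0$. This is the expected excess risk for regression. For classification the excess risk is at most $2\|f-m\|$ [1, Theorem 2.2]. ∎

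## 6 Lower bounds for tree construction

### 6.1 The distributions and their weights

Let $s=d-1$ and $X=(Z,T)$, where $Z$ is uniform on $[0,1]^s$ and $T$ is independent and uniform on $\{-1,0,1\}$. Put $\chi=\operatorname{sign}(\sum_jZ_j-s/2)$.

- For classification, $Y=\mathbf 1\{T\ne0\}$ if $\chi=1$, and $Y=\mathbf 1\{T=0\}$ otherwise.
- For regression, $Y=\chi\,\mathbf 1\{T=0\}$.

The optimal risk is zero. The features $Z_j$ have a common positive correlation with $Y$, and $T$ has correlation zero. If the three points $(z,-1),(z,0),(z,1)$ lie in one leaf, then the conditional risk given $Z=z$ is at least $1/3$ for classification and $2/9$ for regression, for almost every $z$.

Translating the data or scaling it uniformly does not change the tree. We may therefore write the rescaled examples as $(Az_i,\delta T_i)$, where $A$ is diagonal, $A_{11}=1$ and $\delta\ge0$.

**Lemma 6.1.** *For exact weights or Method 1, $A\to\mathrm{Id}$ in probability and $\delta=O_P(\sqrt\omega)$. Moreover, let $\eta>0$, and let $\mathcal G_N$ be events of probability at least $3/4$ that depend only on $z_1,\dots,z_N$. Then*
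$$\liminf_N\ \mathbb P\big(\mathcal G_N\cap\{\delta\le\eta\sqrt\omega\}\big)>0 .$$

*Proof.* See Appendix B. ∎

### 6.2 Clustering does not cut a thin plate

The following theorem is the main step. It holds for all admissible $A$ and $t_i$ at once, so these may depend on the labels.

**Theorem 6.2.** *For every $\varepsilon\in(0,1)$ there are $R_0,\eta,u_0>0$ such that, whenever $N^{-1/s}\le u\le u_0$, there is a set $\mathcal G$ of samples $(z_1,\dots,z_N)$, of probability at least $1-\varepsilon$, with the following property.*

*Fix a sample in $\mathcal G$, a matrix $A$ with $\|A-\mathrm{Id}\|\le\eta$, and heights $|t_i|\le\eta u$. Grow the full tree on the points $(Az_i,t_i)$. Let $z$ be independent and uniform on $[0,1]^s$, and let $F=\{Az\}\times[-\eta u,\eta u]$. With probability at least $1-\varepsilon$ over $z$ and the seeds:*

*(a) $F$ lies in the cell of a nonempty node, all of whose points satisfy $|z_i-z|\le4R_0u$;*

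*(b) if $u=N^{-1/s}$, then $F$ lies in a single leaf of the full tree.*

*Proof.* See Appendix F. ∎

*Proof of Theorem 4.1(ii).* Since $S\to\infty$ and $L=o_P(S)$, we can choose $a_N\to\infty$ so slowly that $u'=a_NS^{-1/s}\to0$ and $L(u')^s\to0$ in probability. Apply Theorem 6.2 with $u=\max(u',N^{-1/s})$ and $t_i=\delta T_i$. As $\sqrt\omega=S^{-1/s}$, Lemma 6.1 gives $\|A-\mathrm{Id}\|\le\eta$ and $\delta\le\eta u$ with probability tending to one. The three test points above $z$ then lie in $F$.

If $u=N^{-1/s}$, part (b) places $F$ in a single leaf. Otherwise part (a) does so, unless the node in (a) is an internal node of the pruned tree. There are fewer than $L$ internal nodes. Each can occur in (a) only for $z$ in a ball of radius $4R_0u$, so this exception has probability $o(1)$.

The expected risk is thus at least $\frac29(1-2\varepsilon-o(1))$, and $\varepsilon$ is arbitrary. ∎

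*Proof of Theorem 4.1(iii).* Take $\varepsilon=1/4$ and $u=N^{-1/s}$. The assumption gives $\sqrt\omega\le Cu$. By Lemma 6.1, the events $\mathcal G$, $\delta\le\eta u$ and $\|A-\mathrm{Id}\|\le\eta$ hold together with probability bounded away from zero. Given them, part (b) shows that the expected risk is at least $\frac29\cdot\frac34$. ∎

### 6.3 Amplitude estimation

A zero overlap corresponds to the angle $\pi/4$, which lies exactly on the grid of amplitude estimation.

*Proof of Theorem 4.2.* For the feature $T$ we have $I_1=O_P(N^{-1/2})$ and $I_2=0$. By Lemma A.4, with probability tending to one $\bar I_1=\bar I_2=0$, the denominators in (1) are positive, and the other estimated correlations are nonzero. Then $w_d=0$, and no cell of the tree depends on $T$. ∎

## 7 Retraining with Des-q

Retraining in [2] rebuilds and outputs the whole tree. Its running time is therefore at least $L$, and at least of order $M$ when the weights are estimated.

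**Corollary 7.1.** *Let $d\ge2$.*

*(a) With exact weights or Method 2, no universally consistent pruned tree can be rebuilt in time poly-logarithmic in $N$.*

*(b) Use Method 1 with $M=\lceil\log N\rceil$, or use any method and add $1/\log N$ to every weight. With $h=1/\log N$, the threshold rule is universally consistent and has $\tilde O_P(1)$ leaves. If $m$ is Lipschitz, the choice $h=N^{-1/(d+2)}$ gives $\|f-m\|^2=\tilde O_P(N^{-2/(d+2)})$.*

*Proof.* Part (a) follows from Theorems 4.1(ii) and 4.2. In (b), Theorem 5.4 applies with $S'$ poly-logarithmic. Consistency follows as in Sec 5.4, and the rate follows by taking $g=m$. ∎

The rate in (b) is minimax optimal up to logarithms [16]. Part (b) removes the obstacle of tree size. It makes no claim about the cost of quantum clustering, which [2] bounds under a separate clusterability assumption.

## 8 Conclusion

The consistency of the Des-q tree is governed by the noise in its feature weights. At noise level $\omega$ the tree needs about $\omega^{-(d-1)/2}$ leaves, and it fails when this number reaches the number of examples. More precise weights can therefore make the tree larger or destroy its consistency. Adding a small constant to each weight avoids both effects.

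We have not determined whether the upper bound holds with $\theta=0$ for $k\ge3$, nor what happens for $N/\log^CN<S=o(N)$. The effect of quantum errors within the clustering step also remains open.

## A Ingredients

**Lemma A.1 (Slabs).** *Suppose that the range of a linear functional on a convex body $G\subset\mathbb R^n$ has length $b$. The part of $G$ on which the functional lies in a given interval of length $a$ has volume at most $(na/b)\operatorname{vol}G$.*

*Proof.* Normalize the functional, and let $\alpha$ be the largest volume of one of its level sets in $G$. The cones joining this section to the two extreme points show that $\operatorname{vol}G\ge\alpha b/n$. The slab has volume at most $\alpha a$. ∎

**Lemma A.2 (Relative deviations; see [17, Theorem 5.1]).** *Suppose that a class of sets cuts out at most $\Sigma$ subsets of any $2n$ points. Let $P_n$ be the empirical measure of $n$ independent samples from $P$. With probability at least $1-\beta$, every set $G$ in the class satisfies*
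$$P(G)\le2P_n(G)+\kappa,\qquad P_n(G)\le2P(G)+\kappa,\qquad\kappa=\frac{4\log(8\Sigma/\beta)}{n}.$$

**Lemma A.3 (Small sums).** *Let $U$ be a sum of $n$ independent centered variables bounded by $2$, and let $\eta>0$. Then $\mathbb P(|U|\le\eta\sqrt n)\ge c(\eta)>0$ for all $n\ge n(\eta)$. If $\operatorname{Var}U\ge n/2$, then $U$ lies in any given interval of length $2\eta\sqrt n$ with probability at most $C(\eta+n^{-1/2})$.*

*Proof.* If $\operatorname{Var}U\le\eta^2n/2$, the first claim follows from Chebyshev's inequality. All other cases follow from the Berry–Esseen theorem. ∎

**Lemma A.4 (Amplitude estimation).** *In Method 2, $\bar I-I\to0$ in probability, uniformly in $I$, and $\mathbb P(\bar I\ne0)\le2M^2I^2$.*

*Proof.* For a single run the first claim follows from [14, Theorem 12]. Write $(1-I)/2=\sin^2(\pi/4-\varphi)$ with $\varphi=\frac12\arcsin I$. The outcomes $M/4$ and $3M/4$ both give $\bar I=0$. By [14, Theorem 11], their total probability is at least
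$$\frac{\sin^2M\varphi}{M^2\sin^2\varphi}\ge1-\frac{M^2\varphi^2}{3}\ge1-M^2I^2,$$
where the fraction is read as $1$ if $\varphi=0$. By Markov's inequality, taking a median at most doubles each failure probability. ∎

## B Proofs of Theorem 5.1 and Lemma 6.1

The overlap $I_3$ converges to $\mathbb EY/\sqrt{\mathbb EY^2}\in(-1,1)$. Hence the estimated denominator in (1) converges in probability to a positive constant. The overlap $I_1$ is the sample covariance times a factor with a positive limit. The estimated numerator $J=\bar I_1-\bar I_2\bar I_3$ satisfies
$$|J|\le2,\qquad\mathbb E\big[(J-I_1)^2\mid\text{data}\big]\le4/M.\tag{2}$$

*Proof of Theorem 5.1.* It suffices to show that $1/|J|=O_P(1/\omega)$ for each feature.

Let $X'$ and $Y'$ be the feature and the label minus their expectations. The sample covariance is $\overline{X'Y'}-\overline{X'}\,\overline{Y'}$, where the long bars denote sample means. There are three cases.

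- If $\mathbb EX'Y'\ne0$, it has a nonzero limit.
- If $\mathbb EX'Y'=0$ but $X'Y'$ is not almost surely zero, then $\sqrt N$ times it has a nondegenerate normal limit.
- If $X'Y'=0$ almost surely, then $-N$ times it converges in law to a product of two nondegenerate normal variables.

The third case is impossible for binary labels, because $Y'$ never vanishes. In all cases $1/|I_1|=O_P(1/\omega_0)$.

For finite $M$ we also have
$$\mathbb P\big(|J|\le\eta M^{-1/2}\big)\le C\eta+o(1).\tag{3}$$
When $|I_1|\le1/2$, this is Lemma A.3 for $\bar I_1$, given the data, $\bar I_2$ and $\bar I_3$. When $|I_1|>1/2$, it follows from (2).

Fix $\eta<1$ and put $b=\eta^{-1/2}$. If $M^{-1/2}\ge\omega_0/b$, then $\omega\le2bM^{-1/2}$, and (3) gives $\mathbb P(|J|\le\eta\omega)\le C\sqrt\eta+o(1)$. Otherwise $\omega\le2\omega_0$, and (2) with Chebyshev's inequality gives
$$\mathbb P(|J|\le\eta\omega)\le\mathbb P\big(|I_1|\le(2\eta+b^{-1/2})\omega_0\big)+4/b.$$
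In both cases the limit superior in $N$ tends to zero with $\eta$. ∎

*Proof of Lemma 6.1.* The estimates $\bar\rho_1,\dots,\bar\rho_s$ have a common positive limit, as do the corresponding standard deviations. Hence $A\to\mathrm{Id}$. With probability tending to one we also have $\delta^2\le C|J|$, where $J$ belongs to the feature $T$.

Condition on all $z_i$ and $|T_i|$, which determine the labels. The sample covariance of $T$ and $Y$ is $N^{-1}\sum_ie_ib_i$, where $b_i=|T_i|(y_i-\bar y)$ and the $e_i$ are independent uniform signs. In classification $|b_i|\le1$. In regression $|b_i|\le|\bar y|$, and $\mathbb E\bar y^2=1/(3N)$. Thus $I_1=O_P(\omega_0)$, and (2) gives $\delta^2=O_P(\omega)$.

In both tasks, $\max_i|b_i|\le2\sqrt N\omega_0$ with probability at least $11/12$. Intersect this event with $\mathcal G_N$, and fix $\eta'>0$. By Lemma A.3, the sample covariance is at most $\eta'\omega_0$ in absolute value with conditional probability bounded away from zero. Given the data, the same lemma gives $|\bar I_1-I_1|\le\eta'M^{-1/2}$ and $|\bar I_2|\le\eta'M^{-1/2}$ with probability bounded away from zero. Outside an event of probability $o(1)$, these bounds imply $\delta^2\le C\eta'\omega$. Now choose $\eta'$ small. ∎

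## C Proof of Theorem 5.2

Let $\nu$ be the uniform measure on the points of the node, with mean $\mu$. Write $\Phi(a)=\int|p-a|^2d\nu=\sigma^2+|a-\mu|^2$. Let $c_1,c_2,\dots$ be the seeds and $\ell=|c_1-c_2|$. Each of the following four events has probability at most $t$.

1. $|c_1-\mu|^2>\sigma^2/t$. This is Markov's inequality.
2. $\ell^2<t\sigma^2$. Here we use $\Phi(c_1)\ge\sigma^2$.
3. Divide $B(\mu,\sigma/\sqrt t)$ into $n_1\le Ct^{-d}$ parts of diameter at most $\sqrt t\sigma/8$. The event is that $c_1$ lies in a part of mass less than $t/n_1$.
4. Using dyadic shells, divide $\{p:\sqrt t\sigma\le|p-c_1|\le2^\Lambda\sigma\}$ into $n_2\le C\Lambda/t$ parts, each of diameter at most one eighth of its distance from $c_1$. The event is that $c_2$ lies in a part $G$ with $\int_G|p-c_1|^2d\nu<t\Phi(c_1)/n_2$.

If none occurs, then $\Phi(c_1)\le2\sigma^2/t$ and
$$\ell^2\,\nu\big(B(c_i,\ell/8)\big)\ge c\,t^{d+2}\sigma^2/\Lambda\qquad(i=1,2).\tag{4}$$

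Let $a$ be a seed nearest to $\mu$, and put $h_i(p)=|p-a|^2-|p-c_i|^2$. Note that $\max_ih_i\ge0$. For some $i\in\{1,2\}$ we have $|c_i-a|\ge\ell/2$, and then $h_i\ge\ell^2/8$ on $B(c_i,\ell/8)$. By (4),
$$\int\max_ih_i\,d\nu\ge c\,t^{d+2}\sigma^2/\Lambda.$$

Let $\pi_i$ and $\mu_i$ be the mass and mean of the Voronoi cluster of $c_i$, and put $\Gamma=\sum_i\pi_i|\mu_i-\mu|^2$. Each $h_i$ is affine with gradient $2(c_i-a)$, and $h_i(\mu)\le0$. Also $|c_i-a|\le2|p-a|$ for $p$ in cluster $i$. By the Cauchy–Schwarz inequality,
$$\int\max_ih_i\,d\nu=\sum_i\pi_ih_i(\mu_i)\le2\sum_i\pi_i|c_i-a|\,|\mu_i-\mu|\le4\sqrt{\Phi(a)\Gamma}.$$
Since $\Phi(a)\le\Phi(c_1)$, we obtain $\sqrt\Gamma\ge c\,t^{d+3}\sigma/\Lambda$.

The quantity $\Gamma$ is $\sigma^2$ minus the within-cluster variance, so Lloyd iterations do not decrease it. The mean $\mu$ lies in the convex hull of the final centroids, so each is within $\Delta$ of $\mu$. Hence $\Gamma\le\Delta^2$. ∎

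## D Proof of Theorem 5.3

We intersect all cells with the box. Every node that is split has $\sigma>\tau$, so Theorem 5.2 applies to it.

**Number of leaves.** For a cell $G$, let $G^r$ be its $r$-neighbourhood. Suppose that $G$ has children $G_i$. A point of $G_i^r\cap G_j^r$ is within $r$ of the bisector of the two centroids. These centroids lie in $G$, so $G^r$ has width at least $\theta\Delta$ across the bisector. Lemma A.1 and Bonferroni's inequality give
$$\sum_i\operatorname{vol}G_i^r\le\Big(1+k^2\min\Big\{1,\frac{dr}{\theta\Delta}\Big\}\Big)\operatorname{vol}G^r.$$

Put $t=1/(4D)$ and $r=c\,t^{d+4}\tau/\Lambda$, with $c$ small. By Theorem 5.2 the minimum has expectation at most $5t$. Over $D$ levels, the expected sum of $\operatorname{vol}G^r$ over the current cells therefore grows by a factor of at most $(1+5k^2t)^D\le C$.

The sum starts at no more than $\prod_j(b_j+2r)$, and every leaf contributes at least $cr^d$. Since $\tau/r\le CD^{d+5}$, the bound on $\mathbb EL$ follows.

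**Distortion.** Ignore the depth limit, and follow a uniformly random training point $p$ down the tree. Given its current node and the earlier splits, $p$ is uniform in that node. Call the split of this node *productive* if $|p-\mu|\le2\sigma$ and $\Delta\ge c\sigma/\Lambda$. By Markov's inequality and Theorem 5.2 with $t=1/16$, each split is productive with conditional probability at least $1/2$.

At a productive split, choose a kept centroid $a$ other than the one that $p$ follows. Then $|a-p|\le\Delta+2\sigma\le C\Lambda\Delta$. The next cell is at distance at least $\theta\Delta/2$ from $a$. It contains $p$ and every centroid $a'$ chosen later. Hence
$$c\tau/\Lambda\le|a-p|\le R,\qquad|a'-a|\ge c\,|a-p|/\Lambda.$$
The chosen centroids thus lie in $O(\Lambda)$ dyadic shells around $p$, and by volume each shell holds $O(\Lambda^d)$ of them. So there are at most $n_0=\lceil C\Lambda^{d+1}\rceil$ productive splits.

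From any node, the expected number of remaining splits is consequently at most $2n_0$. By Markov's inequality, $p$ reaches a leaf within a further $4n_0$ levels with conditional probability at least $1/2$. For $D\ge4n_0\lceil2\Lambda\rceil$, the probability that $p$ has not reached a leaf by depth $D$ is at most $4^{-\Lambda}\le\tau^2/R^2$. Every node has variance at most $R^2$, so $\mathbb EV\le2\tau^2$. ∎

## E Proof of Theorem 5.4

Put $\tau=h\min_j\sqrt{w_j}$. With probability tending to one, the rescaled data lies in a box with $b_j\le C\sqrt{w_j}$ and $R/\tau\le N^3$. Theorem 5.3 applies with $\Lambda=3\log_2N$. By Markov's inequality,
$$L=\tilde O_P(S'h^{-d}),\qquad V/\min_jw_j=O_P(h^2).$$

Every leaf is an intersection of at most $kD$ open or closed halfspaces. Consider all such sets, also intersected with the sets $\{x:(m(x)-a)^2>v\}$ for real $a,v$. This class cuts out at most $(n+1)^{(d+1)kD+2}$ subsets of $n$ points, and it does not depend on the weights. So Lemma A.2 holds for it with $\beta=1/N$ and $\kappa=CD\log N/N$. On each leaf, take $a$ to be the value of $f$ and integrate over $v\in[0,4]$. Summing over the leaves gives
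$$\|f-m\|^2\le2\|f-m\|_N^2+4L\kappa.$$

Let $\xi_i=y_i-m(x_i)$. Condition on the $x_i$, and apply Hoeffding's inequality with a union bound over the same class. With probability at least $1-1/N$, every leaf $G$ holding $N_G$ examples satisfies $(\sum_{x_i\in G}\xi_i)^2\le\kappa NN_G$. By Pythagoras' theorem, for every $g_0$ that is constant on leaves,
$$\|f-m\|_N^2\le\|g_0-m\|_N^2+L\kappa.$$

On each nonempty leaf, let $g_0$ be the value of $g$ at the mean of its examples. Then $\|g_0-g\|_N^2\le CV/\min_jw_j=O_P(h^2)$, where $C$ depends on $g$. Combining these inequalities proves the theorem. ∎

## F Proof of Theorem 6.2

Divide all lengths by $u$. The $z_i$ are then uniform in $Q=[0,1/u]^s$, with $\lambda=Nu^s\ge1$ points per unit volume, and $|t_i|\le\eta\le1/2$. We choose $R_0$ large, then $\zeta$ below small, and then $\eta$ and $u_0$ small. The constants $c,C$ depend only on $s,k,K$.

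### F.1 Typical test points

Let $n(G)$ count the sample points in $G$. Call $z\in Q$ *typical* if it has the following properties.

**(T1)** Its distance from the boundary of $Q$ is at least $u^{-2/3}$.

**(T2)** For every $R\ge R_0$ and every convex $G\subset Q\cap B(z,4R)$,
$$c\lambda\operatorname{vol}G-C\lambda\log R\le n(G)\le C\lambda(\operatorname{vol}G+\log R).$$

**(T3)** If $\lambda=1$, the means $a,b$ of any two disjoint nonempty sets of sample points in $B(z,4R_0)$ satisfy $\big||z-a|^2-|z-b|^2\big|\ge\zeta$.

We claim that a uniform $z$ is typical with probability at least $1-\varepsilon^2/2$, taken over both $z$ and the sample. Property (T1) fails with probability at most $2su^{1/3}$.

For (T2), fix $z$ and $R=2^jR_0\le1/u$, and let $W=Q\cap(z+[-8R,8R]^s)$. Since $\operatorname{vol}W\ge R$, Chebyshev's inequality puts $n(W)$ within a factor two of $\lambda\operatorname{vol}W$, except with probability $4/R$. Given $n(W)$, apply Lemma A.2 to the uniform measure on $W$ and the class of ellipsoids, with $\beta=1/R$. The additive error in the counts is at most $C\log(\lambda R)\le C\lambda\log R$.

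By John's theorem, every convex body lies between two ellipsoids whose volumes differ by a factor $s^s$. A bounded convex set of volume zero lies in ellipsoids of arbitrarily small volume. This gives (T2) for all convex subsets of $W$. For the largest $j$ we have $W=Q$, so all radii are covered. The total failure probability is at most $C/R_0$.

For (T3), assume (T1), so that $B(z,4R_0)\subset Q$. The expected number of points in this ball is at most $CR_0^s$. Given their number, their positions relative to $z$ are independent and uniform, with a law that does not depend on $N$. Each difference in (T3) is a nonzero polynomial in these positions, and so is almost surely nonzero. The failure probability therefore tends to zero with $\zeta$, uniformly in $N$. This proves the claim.

Let $\mathcal G$ be the set of samples for which at most a fraction $\varepsilon/2$ of $Q$ is atypical. By Markov's inequality, $\mathbb P(\mathcal G)\ge1-\varepsilon$.

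Fix a sample in $\mathcal G$, the matrix $A$ and the heights. Put $q_i=Az_i$, and call $Az$ typical when $z$ is. For typical $q$, property (T2) holds for the $q_i$ and convex subsets of $AQ\cap B(q,2R)$, with different constants. Every node has diameter $R\le C/u$, where the diameter of a node means that of its points (zero if it is empty). So (T1) also gives $B(q,\sqrt{\max(R,R_0)})\subset AQ$.

### F.2 Regular nodes

Call a node *regular* if its diameter is $R\ge R_0$ and its cell contains the open ball of radius $\sqrt R$ around $(q^*,0)$, for some typical $q^*$. Let $\nu$ be the uniform measure on its points, and let $P$ be their convex hull.

**Lemma F.1.** *At a regular node, for $R^{-1/4}\le t\le1$:*

*(a) $\nu(B(a,tR))\ge ct^s$ for every $a\in P$;*

*(b) if $a,b\in P$ and $\ell=|a-b|\ge R^{3/4}$, then $\nu\{p:|\langle p-p_0,b-a\rangle|\le t\ell^2\}\le Ct$ for every $p_0$.*

*Proof.* Write $a'$ for the first $s$ coordinates of a point $a$. Intersect the cell with $(AQ\cap B(q^*,2R))\times[-1,1]$, and let $H$ be the projection of the result onto the first $s$ coordinates. Then $H$ is convex and $\operatorname{vol}H\ge cR^{s/2}$.

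By (T2), some $q_i$ lies within $\sqrt R/2$ of $q^*$, and this point belongs to the node. Hence $a'\in H$ for every $a\in P$. In the other direction,
$$\big((1-\kappa)H+\kappa q^*\big)\times[-1,1]\ \text{ lies in the cell whenever }\ 3/\sqrt R\le\kappa\le1.\tag{5}$$
Indeed, every point of this set is a convex combination of a point of the cell and a point $(q^*,v)$ with $|v|\le2/\kappa<\sqrt R$. By (T2) and (5) with $\kappa=1/2$, the node holds between $c\lambda\operatorname{vol}H$ and $C\lambda\operatorname{vol}H$ points.

(a) Let $H_1=(1-t/8)a'+(t/16)(H+q^*)$. This set lies in $(1-t/16)H+(t/16)q^*$ and in $B(a',tR/2)$. By (5), every sample point with $q_i\in H_1$ belongs to the node, and it lies in $B(a,tR)$. Moreover $\operatorname{vol}H_1=(t/16)^s\operatorname{vol}H\ge cR^{s/4}$, which dominates $\log R$. Now apply (T2).

(b) The last coordinate contributes at most $2$ to $|\langle p,b-a\rangle|$. For the points in question, $\langle p',b'-a'\rangle$ therefore lies in an interval of length $2t\ell^2+4\le3t\ell^2$. The range of this functional on $H$ has length at least $|b'-a'|^2\ge\ell^2/4$. By Lemma A.1 and (T2), there are at most $C\lambda(t\operatorname{vol}H+\log R)\le C\lambda t\operatorname{vol}H$ such points. ∎

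**Lemma F.2.** *Let $\gamma=(s+1)^{-K}/8$. At a regular node, the final centroids are pairwise at least $R^{3/4}$ apart with probability at least $1-CR^{-\gamma}$. They are pairwise at least $cR$ apart with probability at least $1/2$.*

*Proof.* Lemma F.1(b), applied to a pair at distance $R$, shows that every ball of radius $tR$ has mass at most $Ct$. Let $U$ consist of the points closer than $tR$ to an earlier seed. The sampling weights of $k$-means++ are smaller on $U$ than off $U$, so the next seed falls in $U$ with probability at most $\nu(U)\le Ct$. The seeds are thus pairwise at least $tR$ apart with probability at least $1-Ct$.

Suppose that the current centroids are pairwise at least $tR$ apart. Cluster $i$ contains the points within $tR/3$ of its centroid, so it has mass at least $c_1t^s$ by Lemma F.1(a). Fix $j\ne i$. By Lemma F.1(b), if $c_2$ is small, the points within $c_2t^s\cdot tR$ of the bisector of centroids $i$ and $j$ have mass at most $c_1t^s/2$.

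Cluster $i$ lies on one side of this bisector, so its mean is at distance at least $c_2t^{s+1}R/2$ from it. The mean of cluster $j$ is on the other side. One iteration therefore replaces $t$ by $c_3t^{s+1}$, where we take $c_3\le\min(1/3,c_2/2)$. Both uses of Lemma F.1 are valid if the new value is at least $R^{-1/4}$.

After $K$ iterations the separation is at least $c\,t^{(s+1)^K}R$, provided that this is at least $R^{3/4}$. Take $t=R^{-\gamma}$ for the first claim, and $t$ a small constant for the second. ∎

### F.3 Following a test point

Let $q=Az$, and follow $(q,0)$ down the full tree. Call the split of a regular node on this path *clean* if $(q,0)$ is at distance at least $\sqrt R$ from the bisector of every two kept centroids.

Given the current node and the earlier splits, $q$ is uniform on the convex set $G$ of all points $v\in AQ$ with $(v,0)$ in the cell. It is also independent of the node's seeds. By (5), $G\supset(H+q^*)/2$.

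For centroids $a,b$ with $\ell=|a-b|\ge R^{3/4}$, the range of $\langle\cdot,b'-a'\rangle$ on $G$ thus has length at least $\ell^2/8$. Being within $\sqrt R$ of their bisector confines this functional to an interval of length $2\sqrt R\,\ell$. By Lemmas A.1 and F.2, the split fails to be clean with conditional probability at most
$$CR^{-\gamma}+CR^{-1/4}\le CR^{-\gamma}.$$

Next we count the regular nodes on the path with diameter in $[R,2R)$. At each of them, the centroids are pairwise at least $cR$ apart with conditional probability at least $1/2$. Whenever this happens, choose a kept centroid that the path does not follow. All later cells are at distance at least $cR/2$ from it.

The chosen centroids are therefore pairwise at least $cR/2$ apart. They lie in the convex hull of the points of the first such node, which has diameter below $2R$. So there are at most $C$ of them, and the expected number of these nodes is at most $2C$.

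Summing over $R=2^jR_0$, the probability that some regular node on the path has an unclean split is at most $CR_0^{-\gamma}\le\varepsilon/2$. With probability at least $1-\varepsilon$, then, $q$ is typical and all such splits are clean. We assume this from now on.

**Part (a).** The cell of the root is the whole space. Suppose that a node on the path has diameter $R\ge R_0$ and that its cell contains the open ball of radius $\sqrt R$ around $(q,0)$. Then the node is regular, its split is clean, and the next cell contains the same ball. Diameters do not increase along the path. By induction, the first node $v^*$ of diameter below $R_0$ has a cell containing the open ball of radius $\sqrt{R_0}$ around $(q,0)$.

This ball contains $F$. By (T2) it also contains a sample point. So $v^*$ is nonempty, and all its points satisfy $|q_i-q|\le2R_0$. Hence $|z_i-z|\le4R_0$.

**Part (b).** Now $\lambda=1$. At $v^*$ or any of its descendants, two centroids have the form $(Aa,t_a)$ and $(Ab,t_b)$, with $a,b$ as in (T3) and $|t_a|,|t_b|\le\eta$. For any point of $F$, the difference of its squared distances to these centroids is within $C\eta R_0^2$ of $|z-a|^2-|z-b|^2$.

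Choose $\eta$ so that $C\eta R_0^2<\zeta$. By (T3), the sign of this difference is constant on $F$. Every split at or below $v^*$ therefore sends all of $F$ to the same child, and $F$ lies in a single leaf. ∎
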